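# Gibbs-type Indian buffet processes up to finitely many features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every Gibbs-type Indian buffet process can be coupled with an explicit superposition of generalized gamma buffets so that the two infinite feature allocations differ in only finitely many features. The expected number of discrepancies is bounded by a constant that does not depend on the Gibbs weights. This extends the first-order growth laws of Heaukulani and Roy to a strong approximation that needs no moment assumption. We obtain necessary and sufficient conditions for a power law of any exponent, and sharp conditions under which the process has the fluctuations, or the null sets, of the stable Indian buffet process. We also identify the entire class modulo finitely many features. The classes are strictly nested in the discount parameter, which cannot be estimated consistently when the weights are unknown.

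## 1 Introduction

The Indian buffet process (IBP) of Griffiths and Ghahramani (2006) assigns latent features to data points, and its number of features grows logarithmically with the sample size. The stable IBP (Teh and Görür, 2009) has power-law growth instead; see Broderick et al. (2012) for almost sure asymptotics and Berti et al. (2015) for central limit theorems. Roy (2014) attached a buffet to every exchangeable partition. Heaukulani and Roy (2020) studied the buffets attached to the Gibbs-type partitions of Gnedin and Pitman (2006), and concluded that the buffet inherits the growth of the partition.

In this article, we determine every Gibbs-type IBP up to a finite number of features. This tells us exactly when the inheritance holds, how accurate it is, and what replaces it when it fails.

### 1.1 Feature allocations and buffets

A *feature allocation* $F$ of $\mathbb N$ is a multiset of nonempty subsets of $\mathbb N$, called features, such that each integer lies in finitely many of them (Broderick et al., 2013). Let $K_n$ count the features that meet $[n]=\{1,\dots,n\}$, and let $K_{n,j}$ count those that meet it in exactly $j$ points.

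Throughout, we write
$$p=p(x)=1-e^{-x},\qquad x\in(0,\infty].$$
Let $\nu$ be a measure on $(0,\infty]$ with $\int p\,d\nu<\infty$. Take the points $x_k$ of a Poisson process with intensity $\nu$, and put each integer in the $k$-th feature independently with probability $p(x_k)$. We call the result the *buffet with intensity $\nu$*. Measures are identified with their Lebesgue densities when these exist.

The *edit distance* between the laws of two feature allocations is
$$d(F,F')=\inf \mathbb E\,|F\triangle F'|,$$
where the infimum is over couplings. Two features are matched only if they are equal as subsets of $\mathbb N$. Hence $|F\triangle F'|$ bounds $|K_n-K_n'|$ and $|K_{n,j}-K'_{n,j}|$ for all $n$ and $j$ simultaneously.

### 1.2 The Gibbs-type IBP

Let $\Pi$ be a Gibbs-type partition with discount $\alpha<1$ and weights $V$. Its *structural distribution* $\mu_1$ is the law of the limiting frequency of the block containing 1. Let $\nu_\Pi$ be the measure on $(0,\infty]$ that equals $p^{-1}\mu_1(dp)$ in the variable $p$. The *Gibbs-type IBP* with mass $\gamma>0$ is the buffet with intensity $\gamma\nu_\Pi$ (Heaukulani and Roy, 2020, §3.1).

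The law of $\Pi$ is a mixture of extreme laws, indexed by an integer $m$ if $\alpha<0$, a concentration $\theta$ if $\alpha=0$, and a total mass $\tau$ if $\alpha\in(0,1)$; see Section 2. For $\alpha\in(0,1)$, Heaukulani and Roy (2020, §5) show that, almost surely,
$$K_n\sim\gamma Cn^\alpha,\qquad K_{n,j}\sim\gamma\frac{\alpha(1-\alpha)_{j-1}}{j!}Cn^\alpha,\qquad C=\mathbb E\,\tau^{-\alpha},\tag{1.1}$$
where $(a)_j$ is the rising factorial. They also record logarithmic growth for fixed $\theta$, and show for $\alpha<0$ that the number of features is finite if and only if $\mathbb E m<\infty$. These results are first-order, and they give no rate when the mixing variable has $C$, $\mathbb E\theta$ or $\mathbb Em$ infinite.

We treat the three regimes together through the *scale*
$$\Lambda=\begin{cases}|\alpha|m,&\alpha<0,\\ \theta,&\alpha=0,\\ (\alpha\tau^{-\alpha})^{1/(1-\alpha)},&0<\alpha<1.\end{cases}$$
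For $\lambda>0$, and for any positive random variable $\Lambda$, put
$$\rho_{\alpha,\lambda}(x)=\frac{\lambda^{1-\alpha}x^{-1-\alpha}e^{-\lambda x}}{\Gamma(1-\alpha)},\qquad \bar\rho_{\alpha,\Lambda}(x)=\mathbb E\,\rho_{\alpha,\Lambda}(x).$$
Thus $x\rho_{\alpha,\lambda}(x)$ is the gamma density with shape $1-\alpha$ and rate $\lambda$. Let $G(\gamma,\alpha,\Lambda)$ be the buffet with intensity $\gamma\bar\rho_{\alpha,\Lambda}$. Note that $\Lambda$ is averaged inside the intensity and is not sampled. Finally, let
$$c_\alpha=\begin{cases}2(1-\alpha),&\alpha<0,\\[2pt] \dfrac1{1-\alpha}+\dfrac{3\alpha}2,&0\le\alpha<1.\end{cases}$$

**Theorem 1.** *Every Gibbs-type IBP $F$ with mass $\gamma$, discount $\alpha$ and scale $\Lambda$ satisfies*
$$d\big(F,G(\gamma,\alpha,\Lambda)\big)\le\gamma c_\alpha .$$
*Conversely, for every $\gamma>0$, $\alpha<1$ and positive random variable $\Lambda$, some Gibbs-type IBP with mass $\gamma$ and discount $\alpha$ lies within distance $2\gamma c_\alpha$ of $G(\gamma,\alpha,\Lambda)$.*

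### 1.3 Outline and summary of results

Section 2 reviews Gibbs-type partitions and bounds their structural densities uniformly in the scale. Section 3 proves Theorem 1, and corrects a predictive formula of Heaukulani and Roy (2020).

In Section 4, we approximate the whole path $(K_n)$ by an explicitly time-changed Poisson process, with bounded error and for arbitrary weights (Theorem 2). We then characterize regularly varying growth (Theorem 3): every exponent between $\max(\alpha,0)$ and $1$ occurs. For $C<\infty$, we give exact conditions for three refinements of (1.1) (Theorem 4). Section 5 identifies the Gibbs-type IBPs modulo finitely many features (Theorem 5).

Several ingredients come from earlier work. The densities $\rho_{\alpha,\lambda}$ are generalized gamma Lévy densities (Brix, 1999). They appear in feature models in Di Benedetto et al. (2020), and mixtures of them appear in Ayed et al. (2019). The use of Karamata's theorems for occupancy counts follows Gnedin et al. (2007) and Broderick et al. (2012). The closest approximations we know of are those of Arbel and Favaro (2021), which concern the predictive probabilities of a fixed Gibbs-type prior as $n\to\infty$. Theorem 1 is instead uniform in both $n$ and the prior. The "Gibbs-type feature models" of Battiston et al. (2018) and Ghilotti et al. (2025) are a different class, in which the discount does determine the growth rate.

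## 2 Exchangeable Gibbs-type partitions

A Gibbs-type partition gives probability $V_{n,k}\prod_{i\le k}(1-\alpha)_{n_i-1}$ to each partition of $[n]$ with block sizes $n_1,\dots,n_k$. Here $V_{1,1}=1$ and
$$V_{n,k}=(n-\alpha k)V_{n+1,k}+V_{n+1,k+1}.\tag{2.1}$$
By Gnedin and Pitman (2006, Thm. 12), the Gibbs-type laws with discount $\alpha$ are exactly the mixtures of the following extreme laws.

1. If $\alpha=-a<0$: the Pitman–Yor partitions with concentration $ma$, $m\in\mathbb N$. Here $\mu_1=\mathrm{beta}(1+a,(m-1)a)$, read as $\delta_1$ if $m=1$.
2. If $\alpha=0$: the Ewens partitions with concentration $\theta>0$. Here $\mu_1=\mathrm{beta}(1,\theta)$.
3. If $0<\alpha<1$: the stable Poisson–Kingman partitions with total mass $\tau>0$. Let $f_\alpha$ be the density with Laplace transform $e^{-s^\alpha}$. Then (Pitman, 2003, §5)
$$\mu_1(dp)=\frac{\alpha(\tau p)^{-\alpha}}{\Gamma(1-\alpha)}\,\frac{f_\alpha(\tau(1-p))}{f_\alpha(\tau)}\,dp.\tag{2.2}$$

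Like Heaukulani and Roy, we omit the degenerate extreme points, namely the partition into singletons and, for $\alpha\ge0$, the one-block partition. The scale $\Lambda$ can then have any law on $(0,\infty)$ if $\alpha\ge0$, and any law on $|\alpha|\mathbb N$ if $\alpha<0$.

Write $\nu_\lambda$ for $\nu_\Pi$ when $\Lambda\equiv\lambda$. Then
$$\nu_\Pi=\mathbb E\,\nu_\Lambda,\qquad \int p\,d\nu_\lambda=1.$$
For $\alpha\in[0,1)$, put $\kappa=\alpha/(1-\alpha)$ and $w(x)=(e^{\kappa x}-1)/\kappa$, with $w(x)=x$ if $\alpha=0$.

**Lemma 2.1.** *For $\alpha\in[0,1)$ and all $\lambda,x>0$,*
$$\nu_\lambda(x)=\frac{\lambda^{1-\alpha}}{\Gamma(1-\alpha)}\,p^{-1-\alpha}e^{-\lambda w(x)}R(x),\qquad\text{where } 1\le R(x)\le e^{\kappa x}.$$

*Proof.* If $\alpha=0$, then $\nu_\lambda(x)=\lambda p^{-1}e^{-\lambda x}$, so $R=1$. Let $\alpha>0$. The formula of Zolotarev and Kanter (Kanter, 1975) states that
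$$\int_0^tf_\alpha=\frac1\pi\int_0^\pi e^{-A(u)t^{-\kappa}}du,\qquad A(u)=\left[\frac{(\sin\alpha u)^\alpha(\sin(1-\alpha)u)^{1-\alpha}}{\sin u}\right]^{1/(1-\alpha)}.$$
We need the log-convexity of $A$. Properties of this kind are known (see Simon, 2011), and the argument is short. Euler's product gives $\log(\sin u/u)=-\sum_{k\ge1}b_ku^{2k}$ with $b_k>0$. Hence, with $A_0=\alpha^\kappa(1-\alpha)$,
$$\log\frac{A(u)}{A_0}=\frac1{1-\alpha}\sum_{k\ge1}b_k\big(1-\alpha^{2k+1}-(1-\alpha)^{2k+1}\big)u^{2k}.$$
All coefficients are positive. So $A$ increases from $A_0$ to $\infty$, and $A/A'$ decreases.

Differentiate Kanter's formula, put $y=t^{-\kappa}$, and substitute $s=A(u)-A_0$. This gives
$$tf_\alpha(t)=\frac\kappa\pi\,e^{-A_0y}\,yJ(y),\qquad J(y)=\int_0^\infty e^{-sy}\phi(s)\,ds,$$
where $\phi(s)$ is $A/A'$ evaluated at $u=A^{-1}(A_0+s)$. The function $J$ decreases. Since $\phi$ decreases, $yJ(y)=\int_0^\infty e^{-s}\phi(s/y)\,ds$ increases.

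Now take $y=\tau^{-\kappa}$, so that $A_0y=\lambda/\kappa$. Then
$$\frac{e^{-x}f_\alpha(\tau e^{-x})}{f_\alpha(\tau)}=e^{-\lambda w(x)}R(x),\qquad R(x)=\frac{ye^{\kappa x}J(ye^{\kappa x})}{yJ(y)},$$
and the two monotonicity properties give $1\le R(x)\le e^{\kappa x}$. Substitute this into (2.2), using $dp=e^{-x}dx$ and $\alpha\tau^{-\alpha}=\lambda^{1-\alpha}$. ∎

## 3 Constructions from random measures

### 3.1 Coupling two buffets

Write $\|\nu-\nu'\|=\int|d\nu-d\nu'|$, which may be finite even when both measures are infinite. The following is the standard coupling of Poisson processes.

**Lemma 3.1.** *Buffets $F,F'$ with intensities $\nu,\nu'$ satisfy $d(F,F')=\|\nu-\nu'\|$. If this is finite, they can be coupled so that $|F\triangle F'|$ is at most a Poisson variable with mean $\|\nu-\nu'\|$.*

*Proof.* Take independent buffets with intensities $\nu\wedge\nu'$, $(\nu-\nu')_+$ and $(\nu'-\nu)_+$. Let $F$ be the union of the first and second, and $F'$ the union of the first and third. This proves the upper bound and the last assertion.

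For the lower bound, note that the $k$-th feature almost surely has limiting frequency $p(x_k)$. So $F$ and $F'$ determine their Poisson processes $N$ and $N'$. Split $[\varepsilon,\infty]$ into a set $B_+$ on which $\nu\ge\nu'$ and its complement $B_-$, on which $\nu\le\nu'$. In any coupling,
$$|F\triangle F'|\ge (N-N')(B_+)+(N'-N)(B_-).$$
Take expectations and let $\varepsilon\downarrow0$. ∎

### 3.2 Generalized gamma buffets

*Proof of Theorem 1.* Write $\rho_\lambda=\rho_{\alpha,\lambda}$. By Lemma 3.1 and averaging over $\Lambda$, the first assertion follows from
$$\|\nu_\lambda-\rho_\lambda\|\le c_\alpha\quad\text{for every admissible }\lambda.\tag{3.1}$$
In each case we find a measure $\eta$ below both $\nu_\lambda$ and $\rho_\lambda$, and bound the masses of the two remainders. We use the inequalities
$$p\le x\le\frac p{1-p},\qquad (1-p)^r\ge1-rp\quad(r\ge1).\tag{3.2}$$

*Case $0\le\alpha<1$.* Put
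$$\eta(x)=\frac{\lambda^{1-\alpha}}{\Gamma(1-\alpha)}x^{-1-\alpha}e^{-\lambda w(x)}.$$
Since $w(x)\ge x$, we have $\eta\le\rho_\lambda$. By Lemma 2.1 and (3.2),
$$1\ge\frac{\eta(x)}{\nu_\lambda(x)}=\frac{(p/x)^{1+\alpha}}{R(x)}\ge(1-p)^{1+\alpha+\kappa}\ge1-(1+\alpha+\kappa)p.$$
Because $\int p\,d\nu_\lambda=1$, it follows that
$$\int(\nu_\lambda-\eta)\le1+\alpha+\kappa=\alpha+\frac1{1-\alpha}.$$

If $\alpha=0$, then $\eta=\rho_\lambda$. Otherwise, let $v(s)=\kappa^{-1}\log(1+\kappa s)$ be the inverse of $w$. The inequality $\log(1+z)\ge z/(1+z/2)$ gives
$$v(s)^{-\alpha}\le s^{-\alpha}(1+\kappa s/2)^\alpha\le s^{-\alpha}(1+\alpha\kappa s/2).$$
Write $e^{-\lambda x}-e^{-\lambda w(x)}=\int_x^{w(x)}\lambda e^{-\lambda s}ds$ and integrate over $x$ first. Then
$$\int(\rho_\lambda-\eta)=\frac{\lambda^{1-\alpha}}{\Gamma(1-\alpha)}\int_0^\infty\lambda e^{-\lambda s}\,\frac{v(s)^{-\alpha}-s^{-\alpha}}{\alpha}\,ds\le\frac\kappa2\,\frac{\Gamma(2-\alpha)}{\Gamma(1-\alpha)}=\frac\alpha2.$$
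Adding the two bounds proves (3.1).

*Case $\alpha=-a<0$ and $\lambda=ma$.* Both $\nu_\lambda$ and $\rho_\lambda$ have total mass $m$, which settles the case $m=1$. For $m\ge2$, their densities are proportional to $p^{a-1}e^{-(m-1)ax}$ and $x^{a-1}e^{-max}$, respectively. Thus $\rho_\lambda=bh\nu_\lambda$ for a constant $b$, where
$$h(x)=\Big(\frac{x(1-p)}p\Big)^a\,\frac px\in\big[(1-p)^{1+a},\,1\big]$$
by (3.2). Equality of the masses forces $b\ge1$, so $\eta=h\nu_\lambda$ lies below both measures. The two remainders have the same mass, and this mass is at most $(1+a)\int p\,d\nu_\lambda=1+a$. This proves (3.1).

*The converse.* If $\alpha\ge0$, every positive $\Lambda$ is the scale of a Gibbs-type partition, and there is nothing more to prove. If $\alpha=-a<0$, we round $\Lambda$ up to $a\mathbb N$. Let $\lambda'=a\lceil\lambda/a\rceil$. The measure $\eta=(\lambda/\lambda')^{1+a}\rho_{\lambda'}$ lies below both $\rho_\lambda$ and $\rho_{\lambda'}$, whose masses are $\lambda/a\le\lambda'/a$. Hence
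$$\|\rho_\lambda-\rho_{\lambda'}\|\le2\,\frac{\lambda'}a\Big(1-(\lambda/\lambda')^{1+a}\Big)\le2(1+a)\frac{\lambda'-\lambda}a\le c_\alpha .$$
Together with (3.1), this gives the bound $2\gamma c_\alpha$. ∎

The constant $c_0=1$ is optimal. Indeed, for $\alpha=0$ we have $\nu_\lambda-\rho_\lambda=\lambda e^{-\lambda x}(1/p-1/x)$, whose mass tends to 1 as $\lambda\to0$.

### 3.3 The predictive rule

Put $g(n,s)=\int p^{s-1}(1-p)^{n-s}\mu_1(dp)$. In the Gibbs-type IBP, customer $n+1$ takes $\mathrm{Poisson}(\gamma g(n+1,1))$ new features. That customer takes a feature already held by $s$ customers with probability $g(n+1,s+1)/g(n,s)$ (Heaukulani and Roy, 2020, §3.1).

In their §§1.2 and 3.2, Heaukulani and Roy write the latter probability as $(s-\alpha)q_n$, with $q_n$ not depending on $s$. That step replaces a ratio of expectations by the expectation of a ratio. It is valid only in the Pitman–Yor case, in line with the rigidity theorem of Battiston et al. (2018).

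**Proposition 3.2.** *There exist $q_n$ with $g(n+1,s+1)=(s-\alpha)q_n\,g(n,s)$ for all $n\ge s\ge1$ if and only if $V$ is an array of Pitman–Yor weights.*

*Proof.* For Pitman–Yor weights, the beta integral gives $q_n=1/(n+\theta)$. Conversely, let $u_n=\int p^n\mu_1(dp)>0$. The cases $s=n$ and $s=n-1$ read
$$u_n=(n-\alpha)q_nu_{n-1},\qquad u_{n-1}-u_n=(n-1-\alpha)q_n(u_{n-2}-u_{n-1}).$$
Dividing the second identity by $q_nu_{n-1}$ and using the first, we get $1/q_n=1/q_{n-1}+1$. So $q_n=1/(n+\theta)$ for some $\theta$, and
$$V_{n,1}=\frac{u_{n-1}}{(1-\alpha)_{n-1}}=\frac1{(\theta+1)_{n-1}}.$$
By (2.1), the first column determines the array. Therefore $V_{n,k}=\prod_{i=1}^{k-1}(\theta+i\alpha)/(\theta+1)_{n-1}$. ∎

We work throughout with the exchangeable model of Section 1.2. The rate of new features is the same in both descriptions, so our statements about $(K_n)$ alone apply to either.

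## 4 Controlling the statistics of latent features

### 4.1 Limit laws for arbitrary weights

Let $\psi_\alpha(u)=((1+u)^\alpha-1)/\alpha$, with $\psi_0(u)=\log(1+u)$. Gamma integrals give
$$\Phi(t):=\int(1-e^{-tx})\,\bar\rho_{\alpha,\Lambda}(x)\,dx=\mathbb E\big[\Lambda\,\psi_\alpha(t/\Lambda)\big],$$
$$\Phi_j(t):=\int\frac{(tx)^j}{j!}e^{-tx}\,\bar\rho_{\alpha,\Lambda}(x)\,dx=\frac{(1-\alpha)_{j-1}}{j!}\,t^j\,\mathbb E\big[\Lambda^{1-\alpha}(\Lambda+t)^{\alpha-j}\big].$$
In particular, $\Phi'(t)=\mathbb E(1+t/\Lambda)^{\alpha-1}\le1$. The function $\Phi$ is bounded exactly when $\alpha<0$ and $\mathbb Em<\infty$. In that case the total number of features is $\mathrm{Poisson}(\gamma\mathbb Em)$.

**Theorem 2.** *Every Gibbs-type IBP has the following properties.*

(a) *For all $n\ge j\ge1$, the variables $K_n$ and $K_{n,j}$ are Poisson, and*
$$|\mathbb EK_n-\gamma\Phi(n)|\le\gamma c_\alpha,\qquad|\mathbb EK_{n,j}-\gamma\Phi_j(n)|\le\gamma(c_\alpha+j).$$

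(b) *There is a coupling with a unit-rate Poisson process $N$ such that*
$$\mathbb E\sup_n\big|K_n-N(\gamma\Phi(n))\big|\le\gamma c_\alpha .$$
*If $\Phi$ is unbounded, then $K_n\sim\gamma\Phi(n)$ almost surely, and*
$$\frac{K_n-\gamma\Phi(n)}{\sqrt{\gamma\Phi(n)}}\Rightarrow\mathcal N(0,1),\qquad\limsup_{n\to\infty}\frac{K_n-\gamma\Phi(n)}{\sqrt{2\gamma\Phi(n)\log\log\Phi(n)}}=1\quad\text{a.s.}$$

(c) *If $\Phi_j(n)/\log n\to\infty$, which always holds when $\alpha>0$, then $K_{n,j}\sim\gamma\Phi_j(n)$ almost surely.*

*Proof.* The counts are Poisson by the marking theorem. In $G(\gamma,\alpha,\Lambda)$, the least elements of the features form a Poisson process on $\mathbb N$ that gives $[n]$ mean $\gamma\Phi(n)$. Theorem 1 and Lemma 3.1 now yield the first bound in (a) and the coupling in (b). The limit laws follow from those for $N$. The law of the iterated logarithm passes to the times $\gamma\Phi(n)$ because their gaps are at most $\gamma$.

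For the second bound in (a), put
$$b=\binom nj(e^x-1)^je^{-nx},\qquad \pi_j=\frac{(nx)^je^{-nx}}{j!}.$$
Here $b\le1$ is the probability that a feature with parameter $x$ meets $[n]$ in $j$ points. From $x\le e^x-1\le xe^x$ we get
$$\pi_j\Big(1-\frac{j(j-1)}{2n}\Big)\le b\le\pi_je^{jx}.$$
Hence $b-\pi_j\le b(1-e^{-jx})\le jx$, and $\pi_j-b\le\frac{j-1}2\,x\,\pi_{j-1}\le jx$. Since $\int x\bar\rho_{\alpha,\Lambda}(x)\,dx=1$, the mean of $K_{n,j}$ in $G(\gamma,\alpha,\Lambda)$ is within $\gamma j$ of $\gamma\Phi_j(n)$. Theorem 1 completes (a).

For (c), a Poisson variable $X$ with mean $z$ satisfies $\mathbb P(|X-z|>\varepsilon z)\le2e^{-\varepsilon^2z/3}$ for $\varepsilon\in(0,1)$, so the Borel–Cantelli lemma applies. The hypothesis holds for $\alpha>0$ because $\Phi_j(t)/t^\alpha$ is positive and increasing. ∎

For $\alpha\in(0,1)$, monotone convergence gives
$$\frac{\Phi(t)}{t^\alpha}\uparrow\frac{\mathbb E\Lambda^{1-\alpha}}{\alpha}=C,\qquad \frac{\Phi_j(t)}{t^\alpha}\uparrow\frac{\alpha(1-\alpha)_{j-1}}{j!}C.\tag{4.1}$$
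So Theorem 2 contains (1.1), and shows that $K_n/n^\alpha\to\infty$ when $C=\infty$.

There is also a consequence for partitions. The number $B_n$ of blocks of $\Pi$ that meet $[n]$ has mean $\int(1-e^{-nx})\,d\nu_\Pi$. Hence $|\mathbb EB_n-\Phi(n)|\le c_\alpha$ for all $n$ and all weights. For $\alpha=0$ this is a familiar inequality (Ghosal and van der Vaart, 2017, Prop. 4.8).

### 4.2 Power-law behavior for every $\alpha<1$

Write $T(y)=\mathbb P(\Lambda>y)$ and $U(y)=\mathbb E[\Lambda^{1-\alpha};\Lambda\le y]$.

**Theorem 3.** *Let $\beta\in[0,1]$, and let $\ell$ be slowly varying with $n^\beta\ell(n)\to\infty$. Then $K_n\sim\gamma n^\beta\ell(n)$ almost surely if and only if one of the following holds as $y\to\infty$:*

1. *$\beta>\max(\alpha,0)$ and $\displaystyle T(y)\sim\frac{\beta\,\Gamma(1-\alpha)}{\Gamma(2-\beta)\Gamma(\beta-\alpha)}\,y^{\beta-1}\ell(y)$;*
2. *$\beta=\alpha>0$ and $U(y)\sim\alpha\ell(y)$;*
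3. *$\beta=\alpha=0$ and $\mathbb E[\theta\log(1+y/\theta)]\sim\ell(y)$;*
4. *$\beta=0>\alpha$ and $\mathbb E\min(m,y)\sim\ell(y)$.*

*If this is so and $0<\beta<1$, then for every $j$, almost surely,*
$$K_{n,j}\sim\gamma\frac{\beta(1-\beta)_{j-1}}{j!}\,n^\beta\ell(n).$$

We use Karamata's integration theorem, Potter's bounds and the monotone density theorem (Bingham et al., 1987, §§1.5–1.7). We also use Theorem 1.7.4 of that book: if $U$ is nondecreasing with $U(0-)=0$, and $0<s\le r$, then
$$\int\frac{dU(y)}{(y+t)^r}\sim t^{-s}\ell(t)\iff U(y)\sim\frac{\Gamma(r)}{\Gamma(s)\Gamma(r-s+1)}\,y^{r-s}\ell(y).\tag{4.2}$$

*Proof.* By Theorem 2 and the monotonicity of $\Phi$, the growth law is equivalent to $\Phi(t)\sim t^\beta\ell(t)$. This is condition 3 when $\beta=\alpha=0$, and (4.1) rules out $\beta<\alpha$. For $\beta>0$, since $\Phi'$ is monotone, it is equivalent to
$$\Phi'(t)\sim\beta t^{\beta-1}\ell(t).\tag{4.3}$$

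*Case $0<\beta<1$ and $\beta\ge\alpha$.* We have $\Phi'(t)=\int(y+t)^{\alpha-1}dU(y)$. By (4.2), relation (4.3) is equivalent to
$$U(y)\sim\frac{\beta\,\Gamma(1-\alpha)}{\Gamma(1-\beta)\Gamma(\beta-\alpha+1)}\,y^{\beta-\alpha}\ell(y).\tag{4.4}$$
For $\beta=\alpha$, this is condition 2. For $\beta>\alpha$, integration by parts gives
$$T(y)=-y^{\alpha-1}U(y)+(1-\alpha)\int_y^\infty s^{\alpha-2}U(s)\,ds,$$
$$U(y)=-y^{1-\alpha}T(y)+(1-\alpha)\int_0^ys^{-\alpha}T(s)\,ds.$$
By Karamata's theorem, each of (4.4) and condition 1 implies $T(y)\sim\frac{\beta-\alpha}{1-\beta}y^{\alpha-1}U(y)$. The two are therefore equivalent.

Further, $\Phi_j(t)=(-1)^{j-1}t^j\Phi^{(j)}(t)/j!$, and all derivatives of $\Phi$ are monotone. Repeated use of the monotone density theorem gives $\Phi_j(t)\sim\beta(1-\beta)_{j-1}t^\beta\ell(t)/j!$. Theorem 2(c) then gives the claim about $K_{n,j}$.

*Case $\beta=1$.* We must show that $\Phi'\sim T$ if either function is slowly varying. With $k(u)=(1+u)^{\alpha-1}$,
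$$\Phi'(t)=\mathbb E\,k(t/\Lambda)=\int_0^\infty T(t/u)\,|k'(u)|\,du.$$
If $T$ is slowly varying, the claim follows from Potter's bounds and dominated convergence.

Suppose instead that $\Phi'$ is slowly varying, and fix $M>1$. The function $k(u)-k(Mu)$ is nonnegative, and it is bounded away from zero on $[1/M,1]$. So $\Phi'(t)-\Phi'(Mt)=o(\Phi'(t))$ implies $T(t)-T(Mt)=o(\Phi'(t))$. Since $k(Mu)/k(u)\le k(M)/k(1)$ for $u\ge1$, we also have
$$\Phi'(t)\ge k(1/M)\,T(Mt),\qquad\Phi'(Mt)\le T(t)+\frac{k(M)}{k(1)}\Phi'(t).$$
All limit points of $T/\Phi'$ thus lie in $[1-k(M)/k(1),\,1/k(1/M)]$. Let $M\to\infty$.

*Case $\beta=0$ and $\alpha=-a<0$.* Let $h(u)=1-(1+u)^{-a}$ and $W(t)=\mathbb E\min(m,t)$. Then $\Phi(t)=\mathbb E[m\,h(t/(am))]$. Concavity gives $h(u)\le\min(1,au)$ and $h(Mu)\ge h(M)\min(1,u)$. Hence
$$h(M)\,W(t)\le\Phi(aMt)\le W(aMt).$$
Since $h(M)\to1$ as $M\to\infty$, slow variation of either $\Phi$ or $W$ implies $\Phi\sim W$. ∎

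### 4.3 Beyond first order when $\alpha\in(0,1)$

The stable IBP is the Gibbs-type IBP whose structural distribution is $\mathrm{beta}(1-\alpha,\theta+\alpha)$. Its constant in (1.1) is $\Gamma(1+\theta)/(\alpha\Gamma(\theta+\alpha))$.

We use the following dichotomy (Takahashi, 1990). Let $\nu$ and $\nu'$ be mutually absolutely continuous $\sigma$-finite measures, and put $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The Poisson laws with these intensities are mutually absolutely continuous if $H(\nu,\nu')<\infty$, and mutually singular otherwise. The same holds for buffets, because a buffet is obtained from its Poisson process by a fixed kernel and determines that process.

**Theorem 4.** *Let $F$ be a Gibbs-type IBP with $\alpha\in(0,1)$ and $C<\infty$. Let $S$ be any stable IBP with the same discount and the same value of the product $\gamma C$.*

(a) *$(K_n-\gamma Cn^\alpha)/\sqrt{\gamma Cn^\alpha}\Rightarrow\mathcal N(0,1)$ if and only if $y^{1-\alpha/2}\,T(y)\to0$.*

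(b) *The laws of $F$ and $S$ are mutually absolutely continuous if*
$$\int_1^\infty y^{\alpha-1}\,\big(\mathbb E[\Lambda^{1-\alpha};\Lambda>y]\big)^2\,dy<\infty,$$
*and mutually singular otherwise.*

(c) *$d(F,S)<\infty$ if and only if $\mathbb E\Lambda<\infty$.*

*Proof.* Let $L(x)=\mathbb E[\Lambda^{1-\alpha}e^{-\Lambda x}]$, so that $L(0)=\alpha C$. Put
$$\sigma(x)=\frac{L(0)\,x^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad\bar\rho(x)=\bar\rho_{\alpha,\Lambda}(x)=\frac{L(x)\,x^{-1-\alpha}}{\Gamma(1-\alpha)}.$$
The intensity of $S$ is $\gamma L(0)\,p^{-1-\alpha}e^{-(\theta+\alpha)x}/\Gamma(1-\alpha)$. Its difference from $\gamma\sigma$ is $O(x^{-\alpha})$ at zero and integrable at infinity, so it has finite total variation. By Theorem 1, the same is true of $\gamma\nu_\Pi-\gamma\bar\rho$. Since $H^2\le\|\cdot\|$ and $H$ obeys the triangle inequality, in (b) and (c) it suffices to compare $\sigma$ with $\bar\rho$.

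The identity $\int_0^\infty(1-e^{-sx})x^{-1-\alpha}dx=\Gamma(1-\alpha)s^\alpha/\alpha$ gives $\|\sigma-\bar\rho\|=\mathbb E\Lambda/\alpha$, which proves (c). It also gives
$$I(s,t):=\int_0^\infty\frac{(1-e^{-sx})(1-e^{-tx})}{\Gamma(1-\alpha)\,x^{1+\alpha}}\,dx=\frac{s^\alpha+t^\alpha-(s+t)^\alpha}\alpha.$$
The function $1+u^\alpha-(1+u)^\alpha$ takes values in $[2-2^\alpha,1]$ for $u\ge1$. Hence $I(s,t)\asymp\min(s,t)^\alpha$, with constants depending only on $\alpha$.

For (b), note that $(\sqrt{L(0)}-\sqrt{L(x)})^2$ lies between $\frac14$ and $1$ times $(L(0)-L(x))^2/L(0)$. If $\Lambda'$ is an independent copy of $\Lambda$, then
$$L(0)\,H^2(\sigma,\bar\rho)\asymp\mathbb E\big[(\Lambda\Lambda')^{1-\alpha}I(\Lambda,\Lambda')\big]\asymp\int_0^\infty y^{\alpha-1}\big(\mathbb E[\Lambda^{1-\alpha};\Lambda>y]\big)^2dy.$$
The integral over $(0,1)$ is finite because $C<\infty$. This proves (b).

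By Theorem 2(b) and (4.1), the convergence in (a) holds if and only if $Ct^\alpha-\Phi(t)=o(t^{\alpha/2})$. We have
$$Ct^\alpha-\Phi(t)=\mathbb E\big[\Lambda^{1-\alpha}I(\Lambda,t)\big]\asymp\int_0^tT(y)\,dy+t^\alpha\int_t^\infty y^{-\alpha}T(y)\,dy.$$
The right side is at least $tT(t)$, and it is $o(t^{\alpha/2})$ whenever $T(y)=o(y^{\alpha/2-1})$. ∎

### 4.4 Special cases

*Pareto scales.* Let $\alpha\in(0,1)$ and $T(y)\sim by^{-r}$ with $b,r>0$. The partition has order $n^\alpha$ blocks for every $r$. The buffet behaves as follows.

| Tail index | Behavior of the buffet |
|---|---|
| $r<1-\alpha$ | $K_n$ has order $n^{1-r}$ |
| $r=1-\alpha$ | $K_n\sim\gamma b\frac{1-\alpha}{\alpha}n^\alpha\log n$ |
| $1-\alpha<r\le1-\alpha/2$ | (1.1) holds, but the law is singular to that of $S$ |
| $1-\alpha/2<r\le1$ | the law is equivalent to that of $S$, but $d(F,S)=\infty$ |
| $r>1$ | $d(F,S)<\infty$ |

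*Normalized generalized gamma weights.* Here the density of $\tau$ is at most a constant times $f_\alpha$, so $\Lambda$ has moments of all orders. Each such buffet is at finite edit distance from a stable IBP. The two cannot be distinguished consistently from a single growing allocation.

*Gnedin's model.* Take $\alpha=-1$ and $\mathbb P(m>k)=(1-\varepsilon)_k/k!$ with $\varepsilon\in(0,1)$ (Gnedin, 2010). The partition has finitely many blocks. Nevertheless, Theorem 3 gives $K_n\sim\gamma\,\Gamma(1+\varepsilon)\,n^{1-\varepsilon}$.

## 5 The role of the discount parameter

Let $\mathcal G_\alpha$ be the class of buffets that are at finite edit distance from some Gibbs-type IBP with discount $\alpha$.

**Theorem 5.** *Let $\alpha'<\alpha<1$.*

(a) *The buffet with intensity $\nu$ belongs to $\mathcal G_\alpha$ if and only if $\|\nu-x^{-1-\alpha}L(x)\,dx\|<\infty$ for some nonzero completely monotone function $L$ on $(0,\infty)$.*

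(b) *Every Gibbs-type IBP with mass $\gamma$ and discount $\alpha$ is within distance $\gamma(c_\alpha+2c_{\alpha'})$ of one with mass $\gamma$ and discount $\alpha'$. The two can be coupled to coincide with probability at least $e^{-\gamma(c_\alpha+2c_{\alpha'})}$.*

(c) *$\mathcal G_\alpha$ is a proper subclass of $\mathcal G_{\alpha'}$.*

*Proof.* (a) Necessity follows from Theorem 1. For sufficiency, let $\varrho(x)=x^{-1-\alpha}L(x)$. Then $\int p\varrho<\infty$, so $\varrho$ and $e^{-x}\varrho$ differ by a finite measure. By Bernstein's theorem, $e^{-x}L(x)=\int_{[1,\infty)}e^{-xy}\,\xi(dy)$ for some measure $\xi$. Since $xe^{-x}\le p$, the number
$$\gamma:=\int_0^\infty xe^{-x}\varrho(x)\,dx=\Gamma(1-\alpha)\int y^{\alpha-1}\xi(dy)$$
is positive and finite. Give $\Lambda$ the law $\gamma^{-1}\Gamma(1-\alpha)y^{\alpha-1}\xi(dy)$. Then $e^{-x}\varrho=\gamma\bar\rho_{\alpha,\Lambda}$, and the converse in Theorem 1 applies.

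(b) Let $Y_s$ be a gamma variable with shape $s$ and unit rate, let $B\sim\mathrm{beta}(1-\alpha,\alpha-\alpha')$, and take these independent of each other and of $\Lambda$. The function $x\bar\rho_{\alpha,\Lambda}(x)$ is the density of $Y_{1-\alpha}/\Lambda$. Since $Y_{1-\alpha}$ has the law of $BY_{1-\alpha'}$, we get
$$\bar\rho_{\alpha,\Lambda}=\bar\rho_{\alpha',\Lambda/B}.$$
Now apply both parts of Theorem 1, and then Lemma 3.1.

(c) The inclusion follows from (b). To see that it is proper, note that
$$\Phi_1(t)=\mathbb E\big[t(1+t/\Lambda)^{\alpha-1}\big],\qquad2\Phi_2(t)=(1-\alpha)\,\mathbb E\Big[t(1+t/\Lambda)^{\alpha-1}\frac t{\Lambda+t}\Big].$$
By Theorem 2(a), every member of $\mathcal G_\alpha$ therefore satisfies
$$2\,\mathbb EK_{n,2}\le(1-\alpha)\,\mathbb EK_{n,1}+O(1).\tag{5.1}$$

Let $\lambda_i=2^{4^i}$ and $n_i=i\lambda_i$, and take $\mathbb P(\Lambda=\lambda_i)$ proportional to $\lambda_i^{-1/2}$. Compute $\Phi_1$ and $\Phi_2$ with discount $\alpha'$. The atom $\lambda_i$ alone makes $\Phi_1(n_i)\to\infty$. The larger atoms contribute at most $n_i\,\mathbb P(\Lambda>\lambda_i)\to0$ to $\Phi_1(n_i)$. On $\{\Lambda\le\lambda_i\}$ we have $n_i/(\Lambda+n_i)\ge i/(i+1)$. Hence
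$$2\Phi_2(n_i)\sim(1-\alpha')\,\Phi_1(n_i).$$
By the estimate in the proof of Theorem 2(a), $G(1,\alpha',\Lambda)$ violates (5.1). It belongs to $\mathcal G_{\alpha'}$ by Theorem 1. ∎

By part (b), no estimator of the discount based on the first $n$ customers is consistent at both of the two coupled models.

For the stable IBP, the ambiguity is exact. If $0\le\alpha'<\alpha$, then
$$p^{-\alpha}(1-p)^{\theta+\alpha-1}=\sum_{j\ge0}\frac{(\alpha-\alpha')_j}{j!}\,p^{-\alpha'}(1-p)^{\theta+\alpha+j-1}.$$
Each summand is proportional to the structural density of a Pitman–Yor partition with discount $\alpha'$, and mixtures of these partitions are of Gibbs type. So the stable IBP with discount $\alpha$ is itself a Gibbs-type IBP with every discount $\alpha'\in[0,\alpha)$.

## 6 Conclusion

Up to a Poisson number of features with uniformly bounded mean, a Gibbs-type IBP is a superposition of generalized gamma buffets. Its number of features follows the explicit curve $\gamma\,\mathbb E[\Lambda\psi_\alpha(n/\Lambda)]$ for every choice of weights. The discount gives only a lower bound on the growth rate, and the tail of the scale determines the rest.

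Our bounds are proportional to $\gamma$, so they leave room for the finite-sample differences that Heaukulani and Roy observed between subclasses. We have not determined the best constant in Theorem 1 when $\alpha\neq0$.
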